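# A Short Proof of the Convergence Rate for Causal Sufficient Dimension Reduction, with a Boundary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal sufficient dimension reduction looks for a few linear summaries of a multivariate exposure that determine its causal exposure-response surface. Hsiao, Chang and Nabi (2026) estimate these summaries by csMAVE and state the rate $O_p(h^3+h\delta_n+h^{-1}R_n)$ for the estimated subspace. We give a short, self-contained proof based on one comparison of objective values, a second-moment bound and a reflection. When the exposure density is smooth on all of $\mathbb R^p$, we obtain the full rate for every working dimension $d\ge d_0$, under weaker conditions and without the logarithm in $\delta_n$. When the density jumps at the edge of its support, as a literal reading of the original hypotheses requires, the stated rate is false in general. The same proof then gives that rate plus an edge term, which is $O(h^2)$ for convex supports. An example on the unit square shows that this term is necessary.

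## 1 Introduction

The joint causal effect of a continuous exposure $X\in\mathbb R^p$ is described by the exposure-response surface (ERS) $\mu(x)=\mathbb E(Y^x)$, where $Y^x$ is a potential outcome. This surface is easier to estimate and interpret when $\mu(x)=g(\beta_0^\top x)$ for a matrix $\beta_0$ with $d_0<p$ columns (Nabi et al., 2022). The smallest such column space is the *causal central mean subspace* (CCMS).

Hsiao, Chang and Nabi (2026), henceforth HCN, estimate the CCMS in two stages. They first estimate $\mu$ at the observed exposures, with uniform error $O_p(R_n)$. They then apply minimum average variance estimation (MAVE; Xia et al., 2002) to the fitted values, with bandwidth $h$ and working dimension $d\ge d_0$. For the resulting estimator, called csMAVE, their Theorem 1 states that

$$
\|(I-\hat\beta\hat\beta^\top)\beta_0\|=O_p(h^3+h\delta_n+h^{-1}R_n),\qquad \delta_n=\{\log n/(nh^p)\}^{1/2}. \tag{1}
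$$

Their proof starts from a third-order expansion of the profiled score. That expansion is sketched by reference to Wang and Yao (2012), who build on Xia et al. (2002). Four further lemmas carry the first-stage error through the score.

The closest alternative argument is due to Pautrel and Portier (2026). They write the profiled MAVE criterion in terms of local covariances, and they compare population risks to obtain a subspace error of order $h$ for a population minimizer. We use the same profiling and the same kind of comparison, which is the usual basic inequality of least squares. To reach (1), we must also handle the sample criterion and gain two powers of $h$.

Our proof also draws on the classical fact that a least-squares slope under a spherical design lies in the index space (Brillinger, 1982; Li and Duan, 1989). Yuan et al. (2023) and Saidi and Kuchibhotla (2026) use this fact locally by reweighting the data. Here the estimator is unchanged, and symmetry enters only the analysis. The larger bias of a local linear slope near a boundary is also well known (Fan and Gijbels, 1996), and Xia (2007) handles boundary points by trimming. The csMAVE criterion has no trimming.

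We make three contributions. (i) We prove (1) for smooth densities without a score expansion, uniform convergence of kernel moments, or a preliminary consistency argument. (ii) By the same proof, we obtain (1) with an explicit edge term for densities that jump at the boundary. (iii) We show by example that the edge term cannot be removed under the hypotheses of HCN.

Section 2 defines the estimator and lists the conditions. Section 3 states the results, and Section 4 discusses them. Appendix A compares our conditions with those of HCN, and Appendices B and C contain the proofs.

## 2 The csMAVE framework

### 2.1 Setup and estimator

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\mu(x)=g(\beta_0^\top x)$, where $\beta_0$ is $p\times d_0$ and, without loss of generality, $\beta_0^\top\beta_0=I_{d_0}$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Given a kernel $K$, put

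$$
U_{ij}=\frac{X_i-X_j}{h},\qquad w_{ij}=\frac{K(U_{ij})}{\sum_l K(U_{lj})},\qquad f_h(x)=\int K(u)f(x+hu)\,du .
$$

If the denominator of $w_{ij}$ vanishes, we place all the weight on $i=j$. Given first-stage estimates $\hat\mu(X_i)$, the csMAVE estimator $\hat\beta$ minimizes

$$
\sum_{j=1}^n\ \min_{a_j,b_j}\ \sum_{i=1}^n w_{ij}\{\hat\mu(X_i)-a_j-b_j^\top\beta^\top(X_i-X_j)\}^2 \tag{2}
$$

over $p\times d$ matrices with $\beta^\top\beta=I_d$.

### 2.2 Regularity conditions

**Assumption 1 (csMAVE).**

- (a) The support $\mathcal X$ of $f$ is compact.
- (b) The link $g$ is twice continuously differentiable on $\mathbb R^{d_0}$.
- (c) $K$ is a bounded, spherically symmetric density with $\int uu^\top K(u)\,du=I$. It vanishes outside a closed ball $\mathbb B$ centered at the origin.
- (d) $M=\mathbb E\{\nabla g(\beta_0^\top X)\nabla g(\beta_0^\top X)^\top\}$ is nonsingular.
- (e) $r_n:=\max_i|\hat\mu(X_i)-\mu(X_i)|=O_p(R_n)$, where $R_n=o(h)$.

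The first-stage errors may depend on the data in any way.

HCN ask that $f$ have a bounded fourth derivative and be bounded away from zero on a compact support. A density with the second property is discontinuous on $\mathbb R^p$. So either the lower bound must be relaxed, or smoothness must be understood within $\mathcal X$. We cover both readings.

**Assumption 2 (Design).** One of the following holds.

- (S) *Smooth density:* $f$ has bounded derivatives up to order four on $\mathbb R^p$.
- (E) *Density with an edge:* $f$ is bounded, has a bounded gradient on $\operatorname{int}\mathcal X$, and satisfies $\liminf_n\inf_{x\in\mathcal X}f_h(x)>0$.

## 3 Convergence of csMAVE

### 3.1 The rate

Define

$$
\eta_n=(nh^p)^{-1/2},\qquad e_h=\mathbb P(X+2h\mathbb B\not\subset\operatorname{int}\mathcal X).
$$

Thus $\eta_n\le\delta_n$ for $n\ge3$, and $e_h$ is the probability of a boundary layer with width of order $h$.

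**Theorem 1 (Convergence of csMAVE).** *Let Assumption 1 hold, and let $d\ge d_0$, $h\to0$ and $nh^p\to\infty$. Under (S),*

$$
\|(I-\hat\beta\hat\beta^\top)\beta_0\|=O_p(h^3+h\eta_n+h^{-1}R_n),
$$

*and in particular (1) holds. Under (E), the same bound holds with the additional term $he_h$.*

Appendix C.1 gives the proof. It compares (2) at $\hat\beta$ with its value at a nearby subspace that contains the CCMS. The leading part of the difference is a positive quadratic term in the subspace error plus a linear term. By a reflection, the relevant coefficient of the linear term would essentially have mean zero if the centers $X_j$ had density $f_h$. Under (S), the discrepancy between $f$ and $f_h$ leaves a mean of order $h^3$.

**Remark 1.** If $\mathcal X$ is convex, then $e_h=O(h)$. Hence (1) also holds under (E) whenever $h^3=O(R_n)$ or $nh^{p+2}=O(\log n)$. This includes the usual bandwidth $h\asymp n^{-1/(p+4)}$ combined with the nonparametric first-stage rate $R_n=(\log n/n)^{3/(p+6)}$.

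### 3.2 Necessity of the edge term

**Proposition 1 (Boundary bias).** *Let $p=2$, $d=d_0=1$ and*

$$
f(x)=x_2+\tfrac12\ \text{ on }[0,1]^2,\qquad \hat\mu(x)=\mu(x)=\tfrac12x_1^2,\qquad K(u)\propto(1-\|u\|^2/8)_+^2,\qquad h=n^{-1/10}.
$$

*All hypotheses of Theorem 1 of HCN hold with $R_n=h^4$, when smoothness of $f$ is understood within its support. Nevertheless, for some $\kappa>0$,*

$$
\mathbb P\{\|(I-\hat\beta\hat\beta^\top)\beta_0\|\ge\kappa h^2\}\to1 .
$$

The proof, in Appendix C.2, is not needed for Theorem 1. In this example (1) would give $O_p(h^3)$, while Theorem 1 gives the exact order $h^2$.

## 4 Discussion

The rate (1) cannot be proved under the literal hypotheses of HCN. It holds in full for smooth densities, and it needs one extra term for densities with an edge. The contribution $h^{-1}R_n$ of the first stage, which is the main point of their theorem, is valid in both cases.

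Comparing objective values also weakens the conditions. A poorly conditioned window cannot have negative loss, so it is enough to count such windows. The remaining errors enter through averages over the centers, which removes the logarithm. We do not treat refined MAVE weights, noisy responses, or selection of $d_0$.

# Appendix

## A Assumptions

Each part of Assumption 1 follows from the corresponding part of Assumption 7 of HCN. They require in addition a third derivative of $g$, a derivative of $K$, and $R_n=o(h^2)$. Their causal assumptions identify $\mu$ and define the CCMS. Once Assumption 1 holds, these play no further role.

If their derivative bound on $f$ is read on $\mathbb R^p$, it is our condition (S). This reading is compatible with the conditions listed in their Appendix A.1, where the support is bounded and $f$ is bounded below only near the origin. Under (S) we need neither a lower bound on $f$ nor their uniform nonsingularity assumption.

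If the derivative bounds are read within $\mathcal X$, their hypotheses imply (E). To see this, let

$$
S_n(x)=\frac1{nh^p}\sum_iK(u_i)\binom1{u_i}\binom1{u_i}^{\!\top},\qquad u_i=\frac{X_i-x}h .
$$

Their uniform nonsingularity assumption says that the compressions of $S_n(x)$ by $\operatorname{diag}(1,\beta)$ have inverses that are $O_p(1)$, uniformly in $\beta$ and $x\in\mathcal X$. So there is a $\kappa>0$ such that, for large $n$ and every $x\in\mathcal X$, the top left entry of $S_n(x)$ exceeds $\kappa$ with probability at least $1/2$. That entry is nonnegative with mean $f_h(x)$. Hence $f_h\ge\kappa/2$ on $\mathcal X$.

## B Technical Lemmas

**Notation.** Constants $C$ may change from line to line and do not depend on $n$, $x$ or $j$. We take $h\le1$, so every point $x$ that occurs lies in the compact set $\mathcal X+\mathbb B$. Set

$$
\omega=h^2\ \text{ under (S)},\qquad \omega=h^2+e_h\ \text{ under (E)}.
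$$

Let $P_0=\beta_0\beta_0^\top$ and $Q_0=I-P_0$. The reflection $u\mapsto P_0u-Q_0u$ preserves $K$. Therefore, for every bounded $\phi$,

$$
\int K(u)\,\phi(P_0u)\,Q_0u\,du=0. \tag{3}
$$

Regress $\mu(x+hu)$ on $u$ under the density $K$. That is, define $a$, $\gamma$ and $\rho$ by

$$
a(x)=\int K(u)\mu(x+hu)\,du,\qquad \gamma(x)=\frac1h\int K(u)\,u\,\mu(x+hu)\,du,
$$

$$
\mu(x+hu)=a(x)+h\{\gamma(x)^\top u+\rho(x,u)\}.
$$

These functions depend on $x$ and $u$ only through $P_0x$ and $P_0u$. By construction and (3),

$$
\int K(u)\rho(x,u)\,du=0,\qquad \int K(u)\,u\,\rho(x,u)\,du=0,\qquad Q_0\gamma(x)=0. \tag{4}
$$

Since $\mu(x+hu)=\mu(x)+h\nabla\mu(x)^\top u+O(h^2)$, we also have $\gamma=\nabla\mu+O(h)$ and $|\rho|\le Ch$ for $u\in\mathbb B$.

When $f_h(x)>0$, let $\mathbb E_x$ and $\operatorname{Cov}_x$ refer to a vector $U$ with density $K(u)f(x+hu)/f_h(x)$. Put

$$
\Sigma(x)=\operatorname{Cov}_x(U),\qquad c(x)=\operatorname{Cov}_x\{U,\rho(x,U)\},\qquad \chi(x)=\sup_{u\in\mathbb B}\Big|\frac{f(x+hu)}{f_h(x)}-1\Big| .
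$$

Finally, $\operatorname{Var}_j$ and $\operatorname{Cov}_j$ refer to the distribution that gives observation $i$, with $U=U_{ij}$, the weight $w_{ij}$. We write $\Sigma_j=\operatorname{Cov}_j(U)$.

**Lemma S1 (Good centers).** *For large $n$ there is a set $G\subset\mathcal X+\mathbb B$ on which $f_h>0$ and $\chi\le C$, and hence $f\le Cf_h$, such that*

$$
\mathbb P(X\notin G)\le Ch^4,\qquad \int_G\chi^2f_h+\int_{G^c}f_h\le C\omega .
$$

*Proof.* Under (S), take $G=\{f_h\ge h^4\}$. On $\mathbb B$, the function $u\mapsto f(x+hu)$ is within $Ch^4$ of a cubic polynomial $q$. The norms $\sup_{\mathbb B}|q|$ and $\int K|q|$ are equivalent on the finite-dimensional space of cubics, so

$$
\sup_{u\in\mathbb B}f(x+hu)\le C\{f_h(x)+h^4\}.
$$

Thus $\chi\le C$ on $G$, and $f+f_h\le Ch^4$ off $G$. Since the supports are bounded, $\int_{G^c}(f+f_h)\le Ch^4$.

Next, $0\le f(y+v)\le f(y)+\nabla f(y)^\top v+C\|v\|^2$ for all $v$. Minimizing over $v$ gives the inequality $\|\nabla f\|^2\le Cf$ of Glaeser (1963). For $x\in G$, the oscillation of $f$ on $x+h\mathbb B$ is therefore at most $Chf_h(x)^{1/2}$. Hence $\chi^2f_h\le Ch^2$ on the bounded set $G$.

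Under (E), take $G=\mathcal X$. Then $\chi\le C$ on $G$, and $\chi(x)\le Ch$ whenever $x+h\mathbb B\subset\operatorname{int}\mathcal X$. Now $f_h$ is the density of $X-hU$ for an independent $U\sim K$. So the remaining points $x\in\mathbb R^p$ have $f_h$-mass at most $e_h$. ∎

**Lemma S2 (Local moments and cancellation).** *There is a constant $\lambda\in(0,1]$ such that, for $x\in G$,*

$$
\Sigma(x)\succeq2\lambda I,\qquad \|\Sigma(x)-I\|\le C\chi(x),\qquad \|c(x)\|\le Ch\chi(x).
$$

*Moreover,*

$$
\big\|\mathbb E\{1_G(X)\,Q_0c(X)\gamma(X)^\top\}\big\|\le Ch\omega. \tag{5}
$$

*Proof.* For $x\in G$, the density of $U$ is at most $C$ and vanishes outside $\mathbb B$. Every slab of a small fixed width then has probability at most $1/2$. This bounds the variance from below in every direction.

Also $|\mathbb E_x\phi(U)-\int K\phi|\le\chi(x)\sup_{\mathbb B}|\phi|$ for bounded $\phi$. With (4), this gives

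$$
\mathbb E_xU=O(\chi),\qquad \mathbb E_xUU^\top=I+O(\chi),\qquad \mathbb E_x\rho=O(h\chi),\qquad \mathbb E_x(U\rho)=O(h\chi),
$$

and the other two pointwise bounds follow.

To prove (5), let $m(x)=\int K(u)f(x+hu)\,u\,\rho(x,u)\,du$. Off $G$ we have $\|m\|\le Chf_h$. On $G$,

$$
fc-m=(f-f_h)\,c-f_h\,\mathbb E_xU\;\mathbb E_x\rho=O(h\chi^2f_h).
$$

By Lemma S1, the expectation in (5) is within $Ch\omega$ of $\int Q_0m(x)\gamma(x)^\top dx$. The substitution $y=x+hu$ turns this integral into

$$
\int f(y)\Big\{\int K(u)\,Q_0u\;\rho(y-hu,u)\,\gamma(y-hu)^\top du\Big\}\,dy .
$$

The inner integral is zero by (3). ∎

**Lemma S3 (Sampling error).** *For $X_j\in G$ let*

$$
s_j=\|\Sigma_j-\Sigma(X_j)\|+h^{-1}\big\|\operatorname{Cov}_j\{U,\rho(X_j,U)\}-c(X_j)\big\|,
$$

*and let $s_j=0$ otherwise. Then $\mathbb Es_j^2\le C\eta_n^2$.*

*Proof.* Condition on $X_j=x\in G$. Let $\phi$ satisfy $\sup_{\mathbb B}|\phi|\le C$ and $\mathbb E_x\phi=0$, and put

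$$
\bar\phi=\sum_iw_{ij}\phi(U_{ij}),\qquad \nu=(n-1)h^pf_h(x).
$$

Then $|\bar\phi|\le C$ and

$$
\nu\bar\phi=\sum_iK(U_{ij})\phi(U_{ij})-\bar\phi\,\Big\{\sum_iK(U_{ij})-\nu\Big\}.
$$

Apart from the bounded term $i=j$, the first sum and the expression in braces are centered sums of independent variables, each with total variance at most $C\nu$. Hence

$$
\mathbb E(\bar\phi^2\mid X_j=x)\le C\min\{1,(\nu+1)/\nu^2\}\le C/\nu .
$$

Apply this to the centered entries of $u$, $uu^\top$, $\rho/h$ and $u\rho/h$. It follows that $\mathbb E(s_j^2\mid X_j=x)\le C\eta_n^2/f_h(x)$. Integrate against $f$, using $f\le Cf_h$ on the bounded set $G$. ∎

**Lemma S4 (One window).** *Let $\lambda I\preceq\Sigma\preceq CI$, $\|\gamma\|\le C$ and $c\in\mathbb R^p$. For an orthogonal projection $P$, define*

$$
\ell(P)=\min_{v\in\operatorname{range}P}\{(v-\gamma)^\top\Sigma(v-\gamma)-2c^\top(v-\gamma)\},\qquad q=(I-P)\gamma .
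$$

*If $P^*$ is an orthogonal projection with $P^*\gamma=\gamma$, then*

$$
\ell(P)-\ell(P^*)\ge\lambda\|q\|^2+2c^\top q-C\|P-P^*\|\,\|c\|\,(\|\Sigma-I\|+\|c\|).
$$

*Proof.* Let $H_P=P(P\Sigma P+I-P)^{-1}P$. The matrix being inverted is at least $\lambda I$, so $H_P$ is bounded and Lipschitz in $P$. Write $v-\gamma=w-q$ with $w\in\operatorname{range}P$. The minimum is attained at $w=H_P(c+\Sigma q)$. Since $H_Pq=0$, its value is

$$
\ell(P)=\{q^\top\Sigma q-q^\top\Sigma H_P\Sigma q\}+2c^\top q-2c^\top H_P(\Sigma-I)q-c^\top H_Pc .
$$

The term in braces is $\min_w(w-q)^\top\Sigma(w-q)$. It is at least $\lambda\|q\|^2$ because $w\perp q$. Now subtract $\ell(P^*)=-c^\top H_{P^*}c$ and use $q=(P^*-P)\gamma$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

Write $\hat P=\hat\beta\hat\beta^\top$, $\hat Q=I-\hat P$ and $\gamma_j=\gamma(X_j)$. We must show that

$$
\theta:=\|\hat Q\beta_0\|=O_p(\varepsilon_n),\qquad \varepsilon_n:=h\omega+h\eta_n+R_n/h .
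$$

We work on the event $r_n\le h$, whose probability tends to one.

*Step 1: a competitor.* The space $\operatorname{range}\hat P\cap\ker P_0$ has dimension at least $d-d_0$. Let $P^*$ project onto the sum of $\operatorname{range}P_0$ and a $(d-d_0)$-dimensional subspace of this space. Then $P^*$ has rank $d$, it fixes every $\gamma_j$, and

$$
\|\hat P-P^*\|^2=2\operatorname{tr}(\hat QP^*)=2\operatorname{tr}(\hat QP_0)=2\theta^2 .
$$

Put $\epsilon_{ij}=\rho(X_j,U_{ij})+\{\hat\mu(X_i)-\mu(X_i)\}/h$. The criterion (2) equals $h^2\sum_jL_j(\beta\beta^\top)$, where

$$
L_j(P)=\min_{v\in\operatorname{range}P}\operatorname{Var}_j\{\epsilon-(v-\gamma_j)^\top U\}.
$$

Because $\hat\beta$ is a minimizer, the differences $D_j=L_j(\hat P)-L_j(P^*)$ satisfy $\sum_jD_j\le0$.

*Step 2: a lower bound in each window.* Let $J=\{j:X_j\in G,\ s_j\le\lambda\}$. By Lemmas S1 and S3 and Markov's inequality, the fraction of indices outside $J$ is $O_p(h^4+\eta_n^2)$. For these indices we use only $D_j\ge-\operatorname{Var}_j(\epsilon)\ge-C(h+r_n/h)^2$. This gives

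$$
\frac1n\sum_{j\notin J}D_j\ge-O_p(\varepsilon_n^2). \tag{6}
$$

For $j\in J$, put $c_j=\operatorname{Cov}_j(U,\epsilon)$ and $\chi_j=\chi(X_j)$. By Lemma S2 and the definition of $s_j$, we have $\Sigma_j\succeq\lambda I$ and

$$
\|\Sigma_j-I\|\le C\chi_j+s_j,\qquad \|c(X_j)\|\le Ch\chi_j,\qquad \|c_j-c(X_j)\|\le hs_j+Cr_n/h .
$$

The function $L_j-\operatorname{Var}_j(\epsilon)$ is the function $\ell$ of Lemma S4 for $(\Sigma_j,\gamma_j,c_j)$. Since $\chi_j$, $s_j$ and $r_n/h$ are bounded, that lemma gives

$$
D_j\ge\lambda\|\hat Q\gamma_j\|^2+2c(X_j)^\top\hat Q\gamma_j-C\theta\,(h\chi_j^2+hs_j+r_n/h). \tag{7}
$$

*Step 3: averaging.* Apply $n^{-1}\sum_{j\in J}$ to the three terms in (7).

For the first term, recall that $\gamma_j=P_0\gamma_j=\nabla\mu(X_j)+O(h)$. By the law of large numbers, $n^{-1}\sum_{j\in J}\beta_0^\top\gamma_j\gamma_j^\top\beta_0\to M$ in probability. Therefore

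$$
\frac1n\sum_{j\in J}\|\hat Q\gamma_j\|^2\ge\{\lambda_{\min}(M)-o_p(1)\}\theta^2 .
$$

For the second term, split $c=Q_0c+P_0c$ and use $\|\hat QP_0\|=\theta$ and $\|P_0\hat QP_0\|\le\theta^2$. This gives

$$
\Big|\frac1n\sum_{j\in J}c(X_j)^\top\hat Q\gamma_j\Big|\le\theta\|T_n\|+Ch\theta^2,\qquad T_n=\frac1n\sum_{j\in J}Q_0c(X_j)\gamma_j^\top .
$$

By Lemma S3, extending the sum in $T_n$ to all $j$ with $X_j\in G$ changes it by $O_p(h\eta_n^2)$. The extended sum is an average of independent, identically distributed terms of size $O(h)$, whose mean is bounded by (5). Hence $\|T_n\|=O_p(h\omega+hn^{-1/2}+h\eta_n^2)=O_p(\varepsilon_n)$.

The third term averages to $\theta\,O_p(\varepsilon_n)$, because $\int_G\chi^2f\le C\omega$ and $\mathbb Es_j\le C\eta_n$.

Combining these bounds with (6) and $\sum_jD_j\le0$, we obtain

$$
\{\lambda\,\lambda_{\min}(M)-o_p(1)\}\,\theta^2\le O_p(\varepsilon_n)\,\theta+O_p(\varepsilon_n^2).
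$$

Thus $\theta=O_p(\varepsilon_n)$. ∎

### C.2 Proof of Proposition 1

For the causal model, take $Y^x=\mu(x)+\zeta$ and $Y=Y^X$, where $\zeta$ is standard normal and $X$, $\zeta$ and the covariates are independent. The CCMS is spanned by $\beta_0=(1,0)^\top$, and $M=1/3$. All hypotheses of HCN are immediate except uniform nonsingularity, which we check first.

Multiplying the bandwidth by $\sqrt8$ lets us use $K(u)\propto(1-\|u\|^2)_+^2$ without changing the weights. We do so, and keep the name $h\asymp n^{-1/10}$.

*Step 1: reduction to a population score.* For any fixed monomial $\phi$, the function $K\phi$ is bounded and Lipschitz. Hoeffding's inequality on a grid of mesh $1/n$ shows that $(nh^2)^{-1}\sum_i(K\phi)\{(X_i-x)/h\}$ differs from its mean by

$$
O_p\{h^{-2}(\log n/n)^{1/2}\}=o_p(h^2),
$$

uniformly over the square. Every window has a quarter disc inside the square, so $\mathbb ES_n(x)$ is uniformly positive definite. The same is then true of $S_n(x)$ and of the $\Sigma_j$, with probability tending to one. This verifies uniform nonsingularity.

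At a center $x$, the response divided by $h$ is, up to a constant, $y=x_1U_1+hU_1^2/2$. For $\beta=(\cos\alpha,\sin\alpha)^\top$, the criterion (2) divided by $nh^2$ is

$$
\mathcal L_n(\alpha)=\frac1n\sum_j\Big\{\operatorname{Var}_j(y)-\frac{\operatorname{Cov}_j(y,\beta^\top U)^2}{\operatorname{Var}_j(\beta^\top U)}\Big\}.
$$

With probability tending to one, this $\pi$-periodic function is smooth and $|\mathcal L_n''|\le C$. Any minimizer $\hat\alpha\in[-\pi/2,\pi/2]$ is stationary, so

$$
\theta=|\sin\hat\alpha|\ge|\mathcal L_n'(0)|/C .
$$

Differentiate, replace local moments by their means, and replace the average over centers by its expectation. The result is $\mathcal L_n'(0)=-2\,\mathbb E\psi(X)+o_p(h^2)$, where

$$
\psi(x)=b\operatorname{Cov}_x(U_2,\,y-bU_1),\qquad b=\frac{\operatorname{Cov}_x(y,U_1)}{\operatorname{Var}_x(U_1)}=x_1+O(h).
$$

It remains to show that $|\mathbb E\psi(X)|$ has exact order $h^2$.

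*Step 2: reduction to one dimension.* The residual $y-bU_1$ is a function of $U_1$ of size $O(h)$. The four corner squares of side $h$ therefore contribute $O(h^3)$ to $\mathbb E\psi(X)$. Elsewhere within distance $h$ of a vertical side, the local density is within a factor $1+O(h)$ of a density that is even in $u_2$. There $\psi=O(h^2)$, and the contribution is again $O(h^3)$.

For $x_1\in[h,1-h]$, the local density is even in $u_1$, so $b=x_1$. Moreover, $\mathbb E_x(U_1^2\mid U_2)=(1-U_2^2)/7$. Writing $v(x_2)=\operatorname{Cov}_x(U_2,U_2^2)$ for these centers, we get

$$
\mathbb E\psi(X)=-\frac h{14}\Big(\frac12-h\Big)\int_0^1\Big(t+\frac12\Big)v(t)\,dt+O(h^3). \tag{8}
$$

*Step 3: the constant.* Let $W$ have the marginal density $k_0(1-s^2)_+^{5/2}$ of $K$, with distribution function $F$. Put $Z=W^2-1/8$, so that $W$, $Z$ and $WZ$ have mean zero. For $s\in[0,1]$, differentiation verifies that

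$$
\begin{aligned}
A(s)&:=\mathbb E(WZ;\,W>s)=\tfrac{k_0}9\big(s^2+\tfrac18\big)(1-s^2)^{7/2},\\
B(s)&:=\mathbb E(W;\,W>s)=\tfrac{k_0}7(1-s^2)^{7/2},\\
D(s)&:=\mathbb E(Z;\,W>s)=\tfrac{k_0}8\,s\,(1-s^2)^{7/2}.
\end{aligned}
$$

There are three ranges of $t$.

- For $t\in[h,1-h]$, the law of $U_2$ is that of $W$ weighted by $1+hW/(t+\frac12)$. So $(t+\frac12)v(t)=h\,\mathbb E(W^2Z)=2h\int_0^1A$.
- For $t=1-hs$ with $s\in[0,1]$, the law is within a factor $1+O(h)$ of that of $W$ given $W\le s$. So $v(t)=-(A/F+BD/F^2)(s)+O(h)$.
- For $t=hs$, symmetry gives the same expression with the opposite sign.

The density equals $3/2$ on the top side and $1/2$ on the bottom side. The integral in (8) is therefore $h\Gamma+O(h^2)$, where

$$
\Gamma=\int_0^1\Big\{A\Big(2-\frac1F\Big)-\frac{BD}{F^2}\Big\}\,ds .
$$

On $[0,1]$ we have $1/2\le F\le1$. Bernoulli's inequality gives

$$
2-1/F(s)\ge2F(s)-1\ge2k_0\big(s-\tfrac56s^3\big)\ge2k_0s(1-s^2).
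$$

Hence

$$
\Gamma\ge\frac{2k_0^2}9\int_0^1s\big(s^2+\tfrac18\big)(1-s^2)^{9/2}ds-\frac{k_0^2}{14}\int_0^1s(1-s^2)^7ds=k_0^2\Big(\frac{29}{5148}-\frac1{224}\Big)>0 .
$$

Thus $\mathcal L_n'(0)=\Gamma h^2/14+o_p(h^2)$, and Step 1 completes the proof. ∎
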